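# A SHARP LIMIT ON EIGENVALUE DECAY FOR THE MEAN SQUARE CONVERGENCE OF CROSS-VALIDATED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_{n,\lambda}$ be the regularized solution of $\mathcal Kf=g$, computed from $n$ values of $g$ with independent normal errors of fixed variance. Let $\hat\lambda$ minimize Wahba's weighted (generalized) cross-validation function over all $\lambda\ge0$. We ask how ill-posed the equation may be if $E\|f-f_{n,\hat\lambda}\|^2$ is to tend to zero.

For a family of periodic convolution equations with eigenvalues asymptotic to $\nu^{-\gamma\sqrt\nu}$, equally spaced nodes and very smooth $g$, it tends to zero if and only if $\gamma\le1/4$. Up to this point the mean square error is at most $n^{-1/2+o(1)}$. Beyond it, the mean square error is $\exp\{(\gamma-\frac1{16\gamma}+o(1))\sqrt n\log n\}$.

Divergence along a subsequence requires no periodicity and no regularity of the spectrum. It occurs for every $f$, every kernel and every fixed sequence of nodes whose Gram matrices are nonsingular with $\nu$th eigenvalue $O(n\nu^{-\gamma\sqrt\nu})$, $\gamma>1/4$. This includes every strictly positive definite analytic kernel on $[0,1]$ with every sequence of distinct nodes.

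## 1. Introduction.

Let $\mathcal H$ be a real Hilbert space, and consider the equation

$$(\mathcal Kf)(t)\equiv\langle\eta_t,f\rangle=g(t),\qquad t\in[0,1].\tag{1.1}$$

For an integral equation of the first kind in $\mathcal L_2[0,1]$, $\eta_t=K(t,\cdot)$. We observe $y_j=g(t_j)+\epsilon_j$, $j=1,\dots,n$. The regularized solution $f_{n,\lambda}$ minimizes

$$\frac1n\sum_{j=1}^n[(\mathcal Kh)(t_j)-y_j]^2+\lambda\|h\|^2$$

over $h\in\mathcal H$. Put $Q(s,t)=\langle\eta_s,\eta_t\rangle$, and let $Q_n=(Q(t_j,t_k))$ have eigenvalues $\lambda_{1n}\ge\dots\ge\lambda_{nn}$.

**Throughout, $Q_n$ is nonsingular and the $\epsilon_j$ are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed.**

Wahba [13, (2.4)] proposed choosing $\lambda$ to minimize

$$V=\frac{n\,y'(Q_n+n\lambda I)^{-2}y}{[\operatorname{Trace}(Q_n+n\lambda I)^{-1}]^2},\tag{1.2}$$

a method now called generalized cross-validation (GCV). Both $V$ and $f_{n,\lambda}$ extend continuously to $0\le\lambda\le\infty$. Let $\hat\lambda$ be a measurable minimizer over this range, and write $\hat f_n=f_{n,\hat\lambda}$.

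As in [13], call $g$ *very smooth* if $g=\int Q(\cdot,s)\rho(s)\,ds$ with $\rho\in\mathcal L_2$. For such $g$, and eigenvalues of $Q$ of order $\nu^{-2m}$, Wahba obtains the mean square rate $n^{-2m/(4m+1)}$, subject to certain spectral approximations. Her theorem concerns the minimizer $\lambda^*$ of $EV$. She remarks that it has an analogue for exponentially decaying eigenvalues, and she expects the method to suit quite general node sequences.

Our purpose is to find how far such statements can hold for the estimate $\hat\lambda$ that is computed from the data. Put

$$b(n)=\sqrt n\,\log n .$$

For the mean square error, the main results are as follows.

**Lower bound (Theorem 1).** *Let the nodes be the first $n$ terms of any one sequence, and let $\lambda_{\nu n}\le Cn\nu^{-\gamma\sqrt\nu}$. Then, for every $f$,*

$$\limsup_{n\to\infty}\frac{\log E\|\hat f_n-f\|^2}{b(n)}\ge\gamma-\frac1{16\gamma}.$$

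*This also holds for nodes that change with $n$, provided that $\lambda_{\nu n}\asymp n\lambda_\nu$ for some sequence $\lambda_\nu$.*

**Sharpness (Theorem 3).** *For a convolution operator with eigenvalues asymptotic to $\nu^{-\gamma\sqrt\nu}$, $t_j=j/n$ and $g$ very smooth, the bound is attained when $\gamma>1/4$. When $\gamma\le1/4$, $E\|\hat f_n-f\|^2\le n^{-1/2+o(1)}$.*

The constant arises in this way. If about $\sqrt n$ of the last spectral coefficients of the data happen to be small, then $V$ is least near $\lambda=0$. This has probability about $e^{-b(n)/(16\gamma)}$, and the squared error is then about $e^{\gamma b(n)}$. The two effects balance at $\gamma=1/4$.

Much of the theory of GCV for operator equations concerns $\lambda^*$; see Lukas [9]. For $\hat\lambda$, K.-C. Li [7] proved asymptotic optimality, in probability, for the prediction error. Wahba and Wang [14] bounded from above the probability that $V$ has a minimum at zero in spline smoothing. Kindermann and Raik [4] study GCV under deterministic conditions on the noise.

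The closest results on the error in $\mathcal H$ are of two kinds. Chernousova and Golubev [1] and H. Li and Werner [6] prove mean square bounds for the related criterion of Mallows, with $\sigma$ known. Assumption 2(iii) of [6] limits the decay to about $e^{-c\sqrt\nu}$. Jahn and Kirilin [3] prove bounds in probability for GCV with spectral cut-off, which are of optimal order under polynomial decay. They suspect instability under exponential decay, in line with the study of related criteria by Lucka et al. [8]. To our knowledge, neither the boundary for mean square convergence nor a divergence theorem for general kernels and nodes was known.

The theorems below are about moments. They do not contradict statements about $\lambda^*$ or about convergence in probability.

## 2. The regularized solution and the cross-validation function in spectral form.

Dividing $y$ and $f$ by $\sigma$ does not change $\hat\lambda$, so we take $\sigma=1$ in all proofs. The letters $c,C$ denote positive constants which may change from line to line but do not depend on $n$, $\nu$ or $\lambda$.

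Write $d_\nu=\lambda_{\nu n}$, $x=n\lambda$ and $\hat x=n\hat\lambda$, and regard $V$ as a function of $x$. Let $Q_n=\Gamma\operatorname{diag}(d_\nu)\Gamma'$ with $\Gamma$ orthogonal, and put

$$\mathbf g=(g(t_1),\dots,g(t_n))',\qquad\theta=\Gamma'\mathbf g,\qquad z=\Gamma'y=\theta+\xi .$$

The $\xi_\nu$ are independent and standard normal. The elements $e_\nu=d_\nu^{-1/2}\sum_j\Gamma_{j\nu}\eta_{t_j}$ are orthonormal. Let $P_n$ be the orthogonal projection onto their span. The usual formula [13, (2.1)] for $f_{n,\lambda}$ gives

$$f_{n,\lambda}=\sum_{\nu=1}^n\frac{d_\nu^{1/2}z_\nu}{d_\nu+x}\,e_\nu,\qquad\theta_\nu=d_\nu^{1/2}\langle f,e_\nu\rangle.\tag{2.1}$$

Define

$$r_\nu(x)=\frac{x}{d_\nu+x},\qquad a_\nu(x)=1-r_\nu(x),\qquad p_\nu(x)=\frac{(d_\nu+x)^{-1}}{\sum_\mu(d_\mu+x)^{-1}}.$$

The $p_\nu$ are nondecreasing in $\nu$ and sum to one. For $x>0$ they equal $r_\nu/\sum_\mu r_\mu$. Formula (1.2) becomes

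$$V(x)=n\sum_{\nu=1}^np_\nu(x)^2z_\nu^2.\tag{2.2}$$

Recall that $z_\nu^2$ is stochastically at least as large as $\xi_\nu^2$, and that

$$Ee^{-wz_\nu^2}=(1+2w)^{-1/2}\exp\Big(-\frac{w\theta_\nu^2}{1+2w}\Big),\qquad w>-\tfrac12.\tag{2.3}$$

Hence Markov's inequality gives, for all $s,v>0$,

$$P\{V(x)\le v\}\le\exp\Big(\frac{vs^2}{2n}-I_n(s,x)\Big),\qquad I_n(s,x)=\frac12\sum_{\nu=1}^n\log\big(1+s^2p_\nu(x)^2\big).\tag{2.4}$$

The function $I_n$ governs both our upper and our lower bounds. This use of the Laplace transform is standard for small deviations; see [2].

## 3. Asymptotic properties of the moments of the error.

We begin with the lower bound. Put $k_n=n-2\lceil n/\log n\rceil$.

**Theorem 1.** *Suppose that, for some $c_0,\gamma>0$,*

(1) $\lambda_{\nu n}\ge c_0\lambda_{\nu k}$ *whenever* $\nu\le k\le n$;

(2) $\lambda_{\nu n}\le Cn\nu^{-\gamma\sqrt\nu}$ *whenever* $\nu\le n$.

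*Let $f\in\mathcal H$ be arbitrary. For each $\beta>1/(16\gamma)$ there are infinitely many $n$ with*

$$P\Big\{\|\hat f_n\|^2\ge\frac{\sigma^2}{4\lambda_{k_n,n}}\Big\}\ge e^{-\beta b(n)}.\tag{3.1}$$

*Consequently, for each $q>0$,*

$$\limsup_{n\to\infty}\frac{\log E\|\hat f_n-f\|^q}{b(n)}\ge\frac{q\gamma}2-\frac1{16\gamma}.\tag{3.2}$$

*Both conclusions hold for any measurable choice of $\lambda$ at which $V\le M\min V$, where $M\ge1$ is fixed.*

If the nodes are the first $n$ terms of one sequence, then $Q_k$ is a principal submatrix of $Q_n$, and (1) holds with $c_0=1$ by Cauchy's interlacing theorem. Condition (1) also holds whenever $\lambda_{\nu n}\asymp n\lambda_\nu$, which is a weak form of approximation iii) of [13].

**Proof of Theorem 1.** Let $\tau_n=\operatorname{Trace}Q_n^{-1}$, so that $p_\nu(0)=1/(d_\nu\tau_n)$. Fix $0<\varepsilon<1/4$ and put $I_n^\varepsilon=I_n(n^{3/4+\varepsilon},0)$. We need two lemmas. The first uses neither (1) nor (2).

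**Lemma 1.** *If $n$ is large, $\tau_n\ge n^2$ and $I_n^\varepsilon\le n^{1/2+\varepsilon}$, then the probability in (3.1) is at least $\frac15\exp(-I_n^\varepsilon)$.*

*Proof.* Write $s=n^{3/4+\varepsilon}$, $p_\nu=p_\nu(0)$, $\ell=\lceil n/\log n\rceil$ and $J=\{\nu:sp_\nu>10\}$. Since $\min(u,100)\le25\log(1+u)$ for $u\ge0$,

$$100|J|+\sum_{\nu\notin J}s^2p_\nu^2\le50I_n^\varepsilon.\tag{3.3}$$

Thus $J$ is a final segment of fewer than $\ell$ indices. It is disjoint from $J'=\{k_n,\dots,k_n+\ell-1\}$.

For $\nu\in J$ we have $\theta_\nu^2\le d_\nu\|f\|^2\le s\|f\|^2/\tau_n\le1$. The density of $z_\nu$ on $[-1,1]$ is therefore at least $e^{-2}/\sqrt{2\pi}>1/20$. So the event

$$\Omega_1=\{|z_\nu|\le10/(sp_\nu)\text{ for all }\nu\in J\}$$

has probability at least $\prod_{\nu\in J}(sp_\nu)^{-1}\ge\exp(-I_n^\varepsilon)$.

Let $\Omega_2$ be the event that

$$|z_{k_n}|\ge1,\qquad\sum_{\nu\in J'}z_\nu^2\ge\frac\ell2,\qquad\sum_{\nu\notin J}p_\nu^2z_\nu^2\le10\sum_{\nu\notin J}p_\nu^2(1+\theta_\nu^2).$$

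The first inequality holds with probability more than $0.31$. The second fails with probability $o(1)$, and the third with probability at most $0.1$. Hence $P(\Omega_2)\ge1/5$. The events $\Omega_1$ and $\Omega_2$ are independent.

By (2.1), $\sum p_\nu^2\theta_\nu^2\le\|f\|^2/\tau_n$. On $\Omega_1\cap\Omega_2$, (3.3) therefore gives

$$V(0)\le500\,nI_n^\varepsilon/s^2+10n\|f\|^2/\tau_n=O(n^{-\varepsilon}).$$

If instead $x\ge d_{k_n}$, then $p_\nu(x)\ge r_\nu(x)/n\ge1/(2n)$ on $J'$, and so

$$V(x)\ge\frac{\ell}{8n}\ge\frac1{8\log n}>MV(0).$$

It follows that $\hat x<d_{k_n}$ on $\Omega_1\cap\Omega_2$. By (2.1), the squared coefficient of $e_{k_n}$ in $\hat f_n$ is then at least $1/(4d_{k_n})$. ∎

For a particular $n$, many eigenvalues may lie close to the smallest one, which makes $I_n^\varepsilon$ large. Condition (1) prevents this from happening for all $n$.

**Lemma 2.** *Under (1) and (2), $\liminf I_n^\varepsilon/b(n)\le(\frac14+\varepsilon)^2/\gamma$.*

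*Proof.* Let $H(n)=\log\tau_n$ and $H^*(n)=\max_{k\le n}H(k)$. By (2), $H(n)\ge\gamma b(n)-\log(Cn)$.

Fix $0<\gamma'<\gamma$ and $\zeta>0$. For infinitely many pairs $N<N'$ of consecutive terms of the sequence $\lceil(1+\zeta)^i\rceil$,

$$H^*(N')-H^*(N)\ge\gamma'[b(N')-b(N)].\tag{3.4}$$

Otherwise summation would give $H^*\le\gamma'b+O(1)$ along that sequence. Take such a pair with $N$ large, and put

$$s=(N')^{3/4+\varepsilon},\qquad m=\Big\lceil\frac{\sqrt{N'}}{\log N'}\Big\rceil,\qquad L=\log\frac s{c_0m}=\Big(\frac14+\varepsilon+o(1)\Big)\log N .$$

Suppose that $k=\nu+m-1\le n$. The $m$ smallest eigenvalues of $Q_k$ are at most $\lambda_{\nu k}$, so $\tau_k\ge m/\lambda_{\nu k}\ge c_0m/\lambda_{\nu n}$. Therefore

$$\frac s{\lambda_{\nu n}\tau_n}\le e^{L+H(k)-H(n)}.\tag{3.5}$$

Define $F(v)=\frac12\log(1+e^{2(L-v)})$ for $v\ge0$, and $F(v)=0$ for $v<0$. For $v\ge0$ we have $F(v)\le(L-v)_++\frac12e^{-2|L-v|}$, whence

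$$\int F(v)\,dv\le\tfrac12(L^2+1).\tag{3.6}$$

Now take $u$ with $H^*(N)+2\log N'\le u<H^*(N')$, and let $n=n(u)$ be the first index with $H(n)>u$. Then $N<n\le N'$, and $H(k)\le u$ for all $k<n$.

The last $m$ terms of $I_n(s,0)$ contribute at most $m\log(2s)=O(\sqrt N)$. To each of the others apply (3.5), with $k=\nu+m-1<n$. The terms with $k\le N$ contribute at most $Ne^{2L}(N')^{-4}\le1$. Hence

$$I_{n(u)}(s,0)\le O(\sqrt N)+\sum_{N<k\le N'}F(u-H(k)).$$

Average this inequality over $u$, using (3.4) and (3.6). We find an $n\in(N,N']$ with

$$\begin{aligned}I_n^\varepsilon\le I_n(s,0)&\le O(\sqrt N)+\frac{(N'-N)(L^2+1)}{2\gamma'[b(N')-b(N)]-4\log N'}\\&=\Big(\frac{1+\sqrt{1+\zeta}}2+o(1)\Big)\frac{(\frac14+\varepsilon)^2}{\gamma'}\,b(N).\end{aligned}$$

Since $b(N)\le b(n)$, the lemma follows on letting $\zeta\to0$ and $\gamma'\to\gamma$. ∎

To finish, choose $\varepsilon$ with $(\frac14+\varepsilon)^2/\gamma<\beta$. By (2), $\tau_n\ge n^2$ for large $n$, so the two lemmas give (3.1). Also $-\log\lambda_{k_n,n}\ge(\gamma-o(1))b(n)$. On the event in (3.1) we thus have $\|\hat f_n-f\|\ge\exp\{(\gamma/2-o(1))b(n)\}$, and (3.2) follows. ∎

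We turn to the upper bound. It applies to eigenvalues that decay faster than any power, subject to a bound on their successive ratios.

**Theorem 2.** *Let $\lambda_\nu$ be a positive decreasing sequence, and put $\delta_\nu=\log(\lambda_\nu/\lambda_{\nu+1})$. Suppose that, for some $\gamma>0$,*

(3) $\nu\delta_\nu\to\infty$;

(4) $\delta_\nu\le\gamma(\log\nu+C)/(2\sqrt\nu)$ *for all* $\nu$.

*Suppose also that, for all $n$,*

i) $cn\lambda_\nu\le\lambda_{\nu n}\le Cn\lambda_\nu$ *for* $\nu\le n$;

ii) $n\,\mathbf g'Q_n^{-2}\mathbf g\le C$.

*Then, for each $q>0$ and all large $n$,*

$$E\|\hat f_n-P_nf\|^q\le n^{-q/4+o(1)}+\exp\Big\{\Big(\frac{q\gamma}2-\frac1{16\gamma}\Big)b(n)-\sqrt n\Big\}.\tag{3.7}$$

Condition ii) is the discrete form of the assumption that $g$ is very smooth. Lemma 5 below verifies i) and ii) for convolution equations.

**Proof of Theorem 2.** Products of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. By (3), $\lambda_\nu=O(\nu^{-A})$ for every $A$. Hence

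$$\sum_\nu a_\nu(x)\le\sum_\nu\min(1,Cn\lambda_\nu)=n^{o(1)},\qquad x\ge1.\tag{3.8}$$

Summing (4) gives

$$1/d_n\le\exp\{\gamma b(n)+O(\sqrt n)\}.\tag{3.9}$$

By (2.1), $\|\hat f_n-P_nf\|\le B(\hat x)^{1/2}+W(\hat x)^{1/2}$, where

$$B(x)=\sum_\nu\frac{r_\nu(x)^2\theta_\nu^2}{d_\nu},\qquad W(x)=\sum_\nu\frac{a_\nu(x)^2\xi_\nu^2}{d_\nu}.$$

Put $x_0=\sqrt n$, $r^0=r(x_0)$, $a^0=a(x_0)$ and $\Delta=\sum a_\nu^0\le n^{o(1)}$. Condition ii) says that $\sum\theta_\nu^2/d_\nu^2\le C/n$. For large $n$ it follows that

$$|r^0\theta|\le C,\qquad nV(x_0)\le(1+3\Delta/n)|r^0z|^2,\qquad|r^0z|\le C+|\xi|.\tag{3.10}$$

*Step 1. The bias.* Let $r=r(\hat x)$. By the Cauchy–Schwarz inequality and ii), $B(\hat x)\le Cn^{-1/2}|r\theta|$. If $\hat x\le x_0$, then $|r\theta|\le|r^0\theta|\le C$.

If $\hat x>x_0$, then $0\le r-r^0\le a^0$ and $|rz|^2\le nV(\hat x)\le nV(x_0)$. Therefore

$$|(r-r^0)z|^2\le|rz|^2-|r^0z|^2\le(3\Delta/n)|r^0z|^2 .$$

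In either case,

$$|r\theta|\le C+|a^0\xi|+(3\Delta/n)^{1/2}(C+|\xi|).$$

Each moment of the right side is at most $n^{o(1)}$. Thus $EB(\hat x)^{q/2}\le n^{-q/4+o(1)}$.

*Step 2. The noise when $\hat x$ is not small.* Fix $0<\zeta<1/2$ and put $x_1=n^{1/2-\zeta}$. If $\hat x\ge x_1$, then $W(\hat x)\le W(x_1)$. By (3.8), the coefficients of the $\xi_\nu^2$ in $W(x_1)$ sum to at most $n^{o(1)}/x_1$. Minkowski's inequality (Jensen's, if $q<2$) gives

$$EW(x_1)^{q/2}\le n^{-q/4+q\zeta/2+o(1)} .$$

*Step 3. The noise when $\hat x$ is small.* Let $X$ be the set of $x\in[0,x_1)$ for which $n\log(1+x/d_n)$ is an integer. By (3.9), $|X|\le n^2$ for large $n$.

If $\hat x<x_1$, let $x$ be the largest point of $X$ not exceeding $\hat x$. Each ratio $(d_\nu+\hat x)/(d_\nu+x)$ lies in $[1,e^{1/n}]$, so $p_\nu(x)\le e^{1/n}p_\nu(\hat x)$. Consequently the event

$$\Omega_x=\{V(x)\le e^{2/n}V(x_0)\}$$

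occurs. Moreover $W(\hat x)\le|\xi|^2/(x+d_n)$. The event $|\xi|^2>2n$ has probability at most $e^{-cn}$, so by (3.9) and the Cauchy–Schwarz inequality its contribution is exponentially small. We obtain

$$E\big[W(\hat x)^{q/2};\ \hat x<x_1\big]\le e^{-cn}+\sum_{x\in X}\Big(\frac{2n}{x+d_n}\Big)^{q/2}P(\Omega_x).\tag{3.11}$$

The next two lemmas bound $P(\Omega_x)$ uniformly in $x\in X$. The first is in the spirit of Kneip's bounds for ordered smoothers [5].

**Lemma 3.** *Let $A>0$. For large $n$, if $\sum r_\nu(x)\ge n/2$, then $P(\Omega_x)\le((x+d_n)/x_0)^A$.*

*Proof.* Put $u=np(x)$, $v=np(x_0)$ and $S=|u-v|^2$. Then $u\le2r(x)$ and $r^0\le v\le2r^0$.

The ratio $u_\nu/v_\nu$ is proportional to $(d_\nu+x_0)/(d_\nu+x)$, which is nondecreasing in $\nu$. Since $\sum u_\nu=\sum v_\nu$, the differences $u_\nu-v_\nu$ are first nonpositive and then nonnegative. As $v_\nu$ is nondecreasing, $\sum(u_\nu-v_\nu)v_\nu\ge0$. Hence $|u|^2-|v|^2\ge S$.

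Let $w_\nu=u_\nu^2-e^{2/n}v_\nu^2$. Then $\Omega_x=\{\sum w_\nu z_\nu^2\le0\}$, and

$$|w_\nu|\le5,\qquad-w_\nu\le5(r^0_\nu)^2,\qquad\sum w_\nu\ge S-C,\qquad\sum w_\nu^2\le32S+C .$$

Apply (2.3) to $tw_\nu$ with $t=1/128$. Using $\log(1+h)\ge h-h^2$ for $|h|\le\frac12$, and (3.10), we get

$$\log P(\Omega_x)\le-t\sum w_\nu+2t^2\sum w_\nu^2+|r^0\theta|^2\le-S/256+C .$$

Let $N$ be the number of $\nu$ with $7x\le d_\nu\le x_0$. For these $\nu$, $u_\nu\le1/4$ and $v_\nu\ge1/2$. So $S\ge N/16$.

Let $i$ be the last index with $d_i>x_0$, and let $j=\min(i+N+1,n)$. Then $d_j\le7(x+d_n)$, and by i),

$$\log\frac{x_0}{7(x+d_n)}\le\log\frac{d_i}{d_j}\le C+(N+1)\sup_{\nu\ge i}\delta_\nu .$$

By i), $i\to\infty$, so the supremum tends to zero by (4). The left side is at least $\zeta\log n-C$. Thus $N/\log(x_0/(x+d_n))\to\infty$ uniformly in $x$, which proves the lemma. ∎

**Lemma 4.** *If $\sum r_\nu(x)<n/2$, then*

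$$\log P(\Omega_x)\le-\frac{b(n)}{16\gamma}-\frac{\sqrt n\,\log\log n}{2\gamma}+O(\sqrt n).$$

*Proof.* By (3.10), $e^{2/n}V(x_0)\le1.05$ outside an event of probability $e^{-cn}$. It is therefore enough to bound $P\{V(x)\le1.05\}$. Write $p_\nu=p_\nu(x)$.

Let $k=\lfloor n/4\rfloor$. By monotonicity, $p_k\le4/(3n)$ and $r_k(x)<2/3$. The latter means $x<2d_k$. For $\nu\le n/5$ we then have $p_\nu/p_k\le3d_k/d_\nu$, which tends to zero uniformly by (3) and i). Hence

$$\sum_{\nu\le n/5}p_\nu=o(1).\tag{3.12}$$

Put $v_0=n^{-0.6}$ and $G=\{\nu:p_\nu>v_0\}$. There are two cases.

*Case (a): $\sum_Gp_\nu\le1/20$.* Let $w_\nu=\min(np_\nu^2,2p_\nu)$, and note that $w_\nu\ge2p_\nu-1/n$. Sum over the indices $\nu>n/5$ outside $G$. By (3.12),

$$\sum w_\nu\ge1.9-0.8-o(1),\qquad\sum w_\nu^2\le4v_0 .$$

Since $V(x)\ge\sum w_\nu z_\nu^2$, (2.3) gives, for $t>0$,

$$P\{V(x)\le1.05\}\le\exp\Big(1.05\,t-t\sum w_\nu+t^2\sum w_\nu^2\Big).$$

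With $t=1/(200v_0)$ this is at most $\exp(-cn^{0.6})$, which is smaller than required.

*Case (b): $\sum_Gp_\nu>1/20$.* Write $G=\{j+1,\dots,n\}$ and $\mu=n-j<n^{0.6}$. By (4) we can choose a constant $C_1$ so that

$$\alpha=\gamma(\log n+C_1)/(2\sqrt n)$$

bounds $\delta_\nu$ for $n-2n^{0.6}\le\nu\le n$. For $\nu\le\nu'$ in this range,

$$p_\nu/p_{\nu'}\ge d_{\nu'}/d_\nu\ge ce^{-\alpha(\nu'-\nu)}.\tag{3.13}$$

Put $s=n^{3/4}$, $U=\log(p_n/v_0)$ and $U'=\log(sv_0)$. Then $0<U\le0.6\log n$ and $U'=0.15\log n$.

By (3.13), $p_{j+i}\le Cv_0e^{\alpha i}$ for $1\le i\le\mu$. Taking $i=\mu$ gives $\mu\ge(U-C)/\alpha$. The terms $p_{j+i}$ with $i\le U/\alpha$ sum to at most $Cp_n/\alpha$. The remaining terms number at most $\mu-U/\alpha+C/\alpha$, and each is at most $p_n$. Since the total exceeds $1/20$,

$$\mu\ge\frac{U-C}\alpha+\frac1{20p_n}.\tag{3.14}$$

Next,

$$I_n(s,x)\ge\sum_\nu\log_+(p_\nu/v_0)+\mu U'+\sum_{\nu\le j}\log_+(sp_\nu).$$

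Apply (3.13) with $\nu'=n$ in the first sum and $\nu'=j+1$ in the last. Only $O(\alpha^{-1}\log n)=O(\sqrt n)$ terms of each are needed, so the indices stay in the permitted range. Because $\sum_{i\ge0}(h-\alpha i)_+\ge h_+^2/(2\alpha)$, the two sums are at least $(U-C)_+^2/(2\alpha)$ and $(U'-C)_+^2/(2\alpha)$. Together with (3.14), this yields

$$I_n(s,x)\ge\frac{(U+U')^2}{2\alpha}+\frac{U'}{20p_n}-O(\sqrt n).$$

Let $\chi=\sqrt n\,p_n$. Then $U+U'=\frac14\log n+\log\chi$ and $|\log\chi|=O(\log n)$. Expanding the square and dropping $(\log\chi)^2$, we get

$$I_n(s,x)\ge\frac{b(n)}{16\gamma}+\sqrt n\Big[\frac{\log\chi}{2\gamma}+\frac{3\log n}{400\chi}\Big]-O(\sqrt n).$$

The minimum of the bracket over $\chi>0$ is $(\log\log n)/(2\gamma)+O(1)$. Since $s^2/n=\sqrt n$, the lemma follows from (2.4). ∎

We return to (3.11). On $X$ we have $(x+d_n)/x_0\le2n^{-\zeta}$. If $A$ is large enough, the terms covered by Lemma 3 therefore sum to at most $n^{-q}$. By (3.9), those covered by Lemma 4 sum to at most

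$$\exp\Big\{\Big(\frac{q\gamma}2-\frac1{16\gamma}\Big)b(n)-\frac{\sqrt n\,\log\log n}{2\gamma}+O(\sqrt n)\Big\}.$$

Combining this with Steps 1 and 2, in which $\zeta$ was arbitrary, gives (3.7). ∎

We now exhibit equations for which the two bounds meet. Given a sequence $\lambda_\nu$, put $\omega_l=\lambda_{2|l|+1}$ and

$$\mathcal H=\mathcal L_2[0,1],\qquad K(t,s)=\sum_{l=-\infty}^\infty\omega_l^{1/2}e^{2\pi il(t-s)},\qquad t_j=j/n.\tag{3.15}$$

The eigenvalues of $Q$ are then $\lambda_1,\lambda_3,\lambda_3,\lambda_5,\lambda_5,\dots$.

**Theorem 3.** *In (3.15) let $\lambda_\nu=\nu^{-\gamma\sqrt\nu}$ with $\gamma>0$. Let $g$ be very smooth, and let $q>0$.*

(a) *If $8q\gamma^2\le1$, then $E\|\hat f_n-f\|^q\le n^{-q/4+o(1)}$.*

(b) *If $8q\gamma^2>1$, then*

$$E\|\hat f_n-f\|^q=\exp\Big\{\Big(\frac{q\gamma}2-\frac1{16\gamma}+o(1)\Big)\sqrt n\log n\Big\}\to\infty .$$

*In particular, $\hat f_n\to f$ in mean square if and only if $\gamma\le1/4$, although $\hat f_n\to f$ in probability for every $\gamma$.*

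**Proof of Theorem 3.** We first check i) and ii), in somewhat greater generality.

**Lemma 5.** *In (3.15) let $\lambda_\nu$ be positive and decreasing, with $\delta_\nu$ bounded and $\nu\delta_\nu\to\infty$. Then i) holds. If $g$ is very smooth, then ii) holds and $\|f-P_nf\|^2=O(\lambda_n)$.*

*Proof.* Congruences are modulo $n$, and $-n/2<k\le n/2$. The circulant $Q_n$ has eigenvalues $D_k=n\sum_{l\equiv k}\omega_l$.

If $l=k+jn$ with $j\ne0$, then $2|l|+1\ge(2|j|-1)n+1$. Since $\nu^2\lambda_\nu$ is eventually decreasing,

$$\sum_{l\equiv k,\ l\ne k}\omega_l\le C\lambda_{n+1}\le C\omega_k.\tag{3.16}$$

Thus $D_k\asymp n\omega_k$. The $\nu$th largest $\omega_k$ is $\lambda_\nu$ or $\lambda_{\nu+1}$, and i) follows.

A very smooth $g$ has Fourier coefficients $\omega_l\rho_l$ with $\sum|\rho_l|^2<\infty$. The coordinate of $\mathbf g$ along the $k$th unit Fourier vector is $\sqrt n\sum_{l\equiv k}\omega_l\rho_l$. Its squared modulus is at most $n^{-1}D_k^2\sum_{l\equiv k}|\rho_l|^2$, which gives ii).

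Finally, $f$ has Fourier coefficients $\omega_l^{1/2}\rho_l$. The complex span of the $\eta_{j/n}$ consists of the functions with coefficients $\omega_l^{1/2}c_l$, where $c_l$ has period $n$. Take $c_l=\rho_k$ for $l\equiv k$. By (3.16),

$$\|f-P_nf\|^2\le\sum_k\ \sum_{l\equiv k,\ l\ne k}\omega_l|\rho_l-\rho_k|^2\le C\lambda_n\sum_l|\rho_l|^2.\qquad∎$$

Let $h(\nu)=\gamma\sqrt\nu\log\nu$. Its derivative $h'(\nu)=\gamma(\log\nu+2)/(2\sqrt\nu)$ decreases for $\nu\ge1$, so (3) and (4) hold. Theorem 2 and Lemma 5 give (a) and the upper bound in (b).

Theorem 1 gives the lower bound in (b) along a subsequence. To obtain it for all $n$, put $\alpha=h'(n)$. By i), $d_{n-j}\le Cd_n$ for $0\le j\le1/\alpha$, so $\tau_n\ge c/(\alpha d_n)$. By concavity of $h$, $d_n/d_{n-j}\le Ce^{-\alpha j}$ for all $j<n$. Hence $p_{n-j}(0)\le C\alpha e^{-\alpha j}$.

Define $F$ as in Lemma 2, now with $e^L=C\alpha n^{3/4+\varepsilon}$. By (3.6),

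$$I_n^\varepsilon\le\sum_{j\ge0}F(\alpha j)\le F(0)+\frac{L^2+1}{2\alpha}=(1+o(1))\frac{(\frac14+\varepsilon)^2}\gamma\,b(n).$$

So Lemma 1 applies for all large $n$. Since $-\log d_{k_n}\sim\gamma b(n)$ and $\varepsilon$ is arbitrary, (b) follows. ∎

## 4. Generalizations.

Theorems 1 and 2 use the nodes only through the elements $\eta_{t_j}$, so $[0,1]$ may be replaced by any index set. On $[0,1]$, condition (2) follows from smoothness of the kernel alone.

**Corollary.** *Let $Q$ be strictly positive definite. Suppose that, for some $1\le\vartheta<2$,*

$$|\partial_t^kQ(s,t)|\le C_0^{k+1}(k!)^\vartheta,\qquad s,t\in[0,1],\quad k\ge0 .$$

*(A kernel analytic on the closed square satisfies this with $\vartheta=1$.) Let the nodes be the first $n$ terms of any sequence of distinct points. Then there is $c>0$ such that, for every $f\in\mathcal H$ and $q>0$,*

$$E\|\hat f_n-f\|^q\ge\exp(cqn^{1/\vartheta})\quad\text{for infinitely many }n .$$

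*Proof.* Divide $[0,1]$ into $m=\lceil eC_0k^{\vartheta-1}\rceil$ equal intervals. On each, replace $Q(s,\cdot)$ by its Taylor polynomial of degree $k-1$. The error is at most $C_0^{k+1}(k!)^{\vartheta-1}m^{-k}\le C_0e^{-k}$.

Thus $Q_n$ is within $C_0ne^{-k}$, in operator norm, of a matrix of rank at most $mk\le Ck^\vartheta$. It follows that $\lambda_{\nu n}\le Cn\exp(-c\nu^{1/\vartheta})$. So (2) holds for every $\gamma$, and (1) holds by interlacing. Now use (3.1), noting that $k_n\sim n$ and $b(n)=o(n^{1/\vartheta})$. ∎

The corollary covers the finite Laplace transform $K(t,s)=e^{-ts}$ and the Gaussian kernel $K(t,s)=e^{-(t-s)^2}$ on $\mathcal L_2[0,1]$. For these equations no sequence of distinct nodes makes $\hat f_n$ converge in mean square, even when $f=0$.

For the exponential case mentioned in [13, Section 4], take $\lambda_\nu=e^{-\alpha\nu}$ in (3.15), with $\alpha>0$ fixed. Lemma 5 gives $p_{n-j}(0)\le Ce^{-\alpha j}$, so $I_n^\varepsilon=O(\log^2n)$. Lemma 1, together with the bound $E\|\hat f_n\|^2\le E\|f_{n,0}\|^2\le\|f\|^2+\sigma^2\tau_n$, then gives

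$$E\|\hat f_n-f\|^2=e^{(\alpha+o(1))n}\qquad\text{for every }f.$$

This is the exponential rate of the unregularized interpolant $f_{n,0}$.

We have shown that the constant in Theorem 1 is attained with the nodes $j/n$. We have not determined whether it can also be attained with a single fixed sequence of nodes.

## 5. Other methods.

When $Q_n$ is circulant, the weights in [13] are all equal to one. Theorem 3 therefore holds for ordinary leave-one-out cross-validation, as defined there.

The robust GCV method of Lukas [10] minimizes

$$\Big[\kappa+(1-\kappa)\frac1n\sum_\nu a_\nu(x)^2\Big]V(x),\qquad0<\kappa<1 .$$

The bracket lies between $\kappa$ and $1$. For fixed $\kappa$, Theorem 1 and the corollary thus apply with $M=1/\kappa$. The same is true for any factor bounded above and away from zero. The factor in strong robust GCV [11] is unbounded, and our argument does not cover it.

The lower bound depends on the search for $\lambda$ being unrestricted. It does not apply to the cut-off form of GCV [12] as analysed in [3], where at most $n/2$ components are retained.

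A mild restriction does restore convergence for the regularized solution. Steps 1 and 2 of the proof of Theorem 2 used only (3.8), ii) and the inequality $V(\hat x)\le V(x_0)$. Suppose that ii) holds and that $\lambda_{\nu n}\le Cn\lambda_\nu$, where $\lambda_\nu$ decays faster than every power. If $V$ is minimized over $\lambda\ge n^{-1/2-\zeta}$, with $0<\zeta<1/2$, those two steps give

$$E\|\hat f_n-P_nf\|^2\le n^{-1/2+\zeta+o(1)},$$

however fast the decay. For the equations of Theorem 3, mean square convergence survives the removal of this restriction exactly when $\gamma\le1/4$.
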